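# Tight Speedup Bounds for Optimal Online Scheduling with Task-Specific Delay Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much faster must an online scheduler be in order to do as well as a scheduler that knows the future? We study this question for the general scheduling problem. Tasks arrive over time, each revealing its workload and its own non-decreasing cost of delay. They run with preemption and migration on $m$ identical processors. Deadlines, weighted flow time and decaying values are special cases.

We give deterministic algorithms whose cost never exceeds the offline optimum. With no restriction on the cost functions, speedup $O(\log(n/m))$ suffices for at most $n\ge 2m$ tasks. Speedup $O(\log\log V)$ suffices for any number of tasks in two situations: when all nonzero cost increases per unit of workload lie within a factor $V$ of one another, and when a task's marginal cost grows by at most a factor $V$ as its age doubles. The bound $n$ or $V$ is given in advance. In particular, constant speedup is enough for all concave costs. Each of the three bounds is tight up to a constant factor, even for randomized algorithms that need only be constant-competitive.

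Finally, we consider energy minimization with deadlines on one processor whose speed settings affect different tasks differently. We show that speedup $\Theta(\log\log V)$ is necessary and sufficient for optimum energy, where $V$ is the spread of the marginal energy savings.

## 1 Introduction

A system that must answer requests as they arrive can make up for its ignorance of the future with faster hardware. Since speed costs money and energy, we would like to know how much of it is needed. Coté, Meyerson, Roytman, Shindler and Tagiku [7] asked this for unit packets with deadlines and for energy-efficient scheduling of unrelated tasks. They showed that no constant speedup gives a bounded competitive ratio, and that logarithmic speedup gives optimum performance. They also contrasted deadlines with flow time as measures of service, and considered values that decay in arbitrary ways.

In this paper, we determine the required speedup for all of these measures together. Each task brings its own cost function, and the objective is the sum of the costs. We ask for competitive ratio exactly one. Such a guarantee does not depend on whether the objective is written as cost incurred or as value earned.

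Our results differ from earlier work on general cost functions [2, 8, 11] in two respects. First, the functions need not share a shape, be concave, or be continuous. Second, we match the optimum instead of approximating it, and we do so with asymptotically the least speedup that permits any constant ratio.

We start with the lower bound, and then give the algorithm. A waiting task issues a sequence of requests, whose windows grow geometrically with its age. Rejecting a request incurs the cost of one more window of delay. There are two dangers, and the algorithm has a component for each.

The first danger is a single expensive rejection. This is a deadline problem. We handle it by a binary search over value classes, so that the speedup is logarithmic in the number of classes.

The second danger has no counterpart for deadlines. A task with cost $\log(1+t)$, for example, loses about the same amount at every rejection. Each rejection may be justified while their sum is not. Serving such a task early gains a lot against the optimum only if the overload persists, which we cannot foresee. We therefore record the past times at which waiting has turned out to be expensive. We act on a cost scale only when these times are dense in the recent past. A covering argument shows that constant additional speedup then pays for all accumulated losses.

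Finally, we apply the result to the unrelated-task energy problem of [7]. All of our bounds are asymptotic. The constants are very large, and we have not tried to reduce them.

### 1.1 Related Work

Speed augmentation is due to Kalyanasundaram and Pruhs [13]. Phillips, Stein, Torng and Wein [15] showed that constant speedup gives optimum performance for total flow time and for feasible deadline instances. For weighted throughput with value densities within a factor $V$, Lam and To [14] obtained optimum performance with speedup $O(\log V)$, and Chrobak *et al.* [6] proved a lower bound of $\Omega(\log\log V)$. The unit-packet case is treated in [7, 12]. Weighted throughput is the case of our problem in which each cost function has a single step.

Bansal and Pruhs [4] studied the general scheduling problem offline. Online, Im, Moseley and Pruhs [11] obtained a constant ratio with speedup $2+\varepsilon$ when all costs are multiples of one function. For task-specific functions, Angelopoulos, Lucarelli and Thang [2] obtained a constant ratio with speedup $1+\varepsilon$ in the concave differentiable case. Etesami [8] obtained ratio two for a fractional objective, with a speedup that depends on the cost functions.

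We borrow several ideas. Dyadic windows and parallel virtual machines appear in [7], and admission control by value class in [14]. Deciding by simulation and executing afterwards appears in [3]. Our binary search is indexed as in [9]. The comparison with the optimum prices time, as in dual fitting [1]. Lemma 7 is a good-$\lambda$ inequality in the style of Burkholder and Gundy [5].

## 2 Task Scheduling to Minimize Delay Cost

**Problem 1 (General Scheduling).** *Finitely many tasks $(a_j,\ell_j,f_j)$ arrive online. Task $j$ is revealed at time $a_j$, together with its workload $\ell_j>0$ and a non-decreasing function $f_j:(0,\infty)\to[0,\infty)$. There are $m$ identical processors. A task may be preempted and migrated, but runs on at most one processor at a time. The goal is to complete all tasks and minimize $\sum_j f_j(C_j-a_j)$, where $C_j$ is the completion time of $j$.*

An algorithm has *speedup* $s$ if its processors are $s$ times faster than those of the offline optimum. We consider three conditions on the input, with parameters $n\ge 2m$ and $V\ge4$.

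- **(A) Bounded size.** There are at most $n$ tasks.
- **(B) Bounded range.** For some $\rho>0$, every difference $f_j(t')-f_j(t)$ with $t<t'$ is zero or lies in $[\rho\ell_j,V\rho\ell_j]$.
- **(C) Bounded growth.** Each $f_j(t)$ is a constant plus $\int_0^t g_j$, where $g_j\ge0$ and $g_j(t')\le Vg_j(t)$ whenever $t\le t'\le 2t$.

**Theorem 1.** *For each condition there is a deterministic online algorithm, depending only on $m$ and the parameter $n$ or $V$, whose cost is at most the offline optimum on every input satisfying that condition. Its speedup is $O(\log(n/m))$ under (A), and $O(\log\log V)$ under (B) or (C). The implied constants are absolute.*

Some special cases follow.

- Integer costs bounded by $N$, with workloads in $[1,P]$, satisfy (B) with $V=\max\{4,NP\}$.
- Concave costs satisfy (C) with $V=4$, so constant speedup suffices.
- Polynomials of degree at most $d\ge 2$ with non-negative coefficients satisfy (C) with $V=2^d$, so speedup $O(\log d)$ suffices.

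If task $j$ instead earns a non-increasing value $v_j(C_j-a_j)\ge0$, we set $f_j(t)=v_j(0)-v_j(t)$. Under any of the three conditions, the algorithm then earns at least as much as the optimum.

### 2.1 Lower Bound

As in [6, 7], we use windows of many lengths and penalties that grow exponentially with the deadline.

**Theorem 2.** *For all $m,s,R\ge1$ there are $n\le m2^{O(s)}$ and $V\le(2R)^{2^{O(s)}}$ with the following property. No online algorithm with speedup $s$, even a randomized one against an oblivious adversary, is $R$-competitive on the inputs satisfying both (A) and (B). The same holds with (C) in place of (B).*

Thus all three bounds of Theorem 1 are tight, for any constant ratio $R$.

*Proof.* Let $h=\lceil4s\rceil+2$, $T=2^h$, $\alpha=4RT^2$ and $V=2T^3\alpha^T$. Consider each interval $I=[i2^r,(i+1)2^r)\subseteq[0,T)$, for integers $i\ge0$ and $r\ge1$, and let $d$ be its right end. At its left end, release $m|I|/2$ tasks of workload $1/2$ and *label* $d$. Each costs $\alpha^d$ if completed after time $d-1/2$, and nothing otherwise. There are $mhT/2\le mT^2$ tasks, and (B) holds.

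The algorithm completes at most $2smT$ tasks by time $T$, so at least $mT$ remain. Hence, for some $d$, the expected number of tasks with label $d$ that are unfinished at time $d$ is at least $m$. Delete all tasks arriving at or after time $d$. The algorithm behaves identically before $d$, so its expected cost is at least $m\alpha^d$.

The remaining tasks with label at least $d$ come from the intervals $I$ that contain $[d-1,d)$. Run the tasks of such an $I$ in the half of $I$ that does not contain $[d-1,d)$, placing $m$ of them in the first half of each unit slot. These halves of intervals are disjoint, and the tasks incur no cost. All other tasks run afterwards, at total cost at most $mT^2\alpha^{d-1}=m\alpha^d/(4R)$.

For (C), give a task with label $d$ marginal cost $2\alpha^d/V$ before time $d-1/2$, marginal cost $2\alpha^d$ during $[d-1/2,d)$, and zero afterwards. The bound on the algorithm is unchanged. The offline cost increases by at most $mT^2\cdot 2T\alpha^T/V=m$, so the ratio is still at least $2R$. □

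## 3 Algorithmic Results

All intervals are half-open. An interval is *dyadic* if it has the form $[i2^r,(i+1)2^r)$ for integers $i,r$. Two dyadic intervals are nested or disjoint.

For an interval $I$ and $\lambda\ge1$, let $\lambda I$ be the interval with the same center and $\lambda$ times the length. For a finite union of intervals $X$, let $\lambda X$ be the union of $\lambda I$ over the maximal intervals $I$ of $X$. Then $|\lambda X|\le\lambda|X|$, and $I\subseteq X$ implies $\lambda I\subseteq\lambda X$.

### 3.1 Requests

Fix a task $j$. Let $u$ be the power of two with $\ell_j/18<u\le\ell_j/9$, and let $t_0$ be the first multiple of $u$ that is at least $a_j+u$. For $k\ge0$, the *window* $W_{j,k}=[t_k,t_{k+1})$ is the longest dyadic interval that starts at $t_k$ and has length at most $t_k-a_j$. The corresponding *span* is $S_{j,k}=[a_j,t_{k+3})$.

**Lemma 1.** *Let $w=|W_{j,k}|$. Then:*

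1. *$w\le t_k-a_j<3w$, and $|W_{j,k+1}|\in\{w,2w\}$.*
2. *$\ell_j<18w$, and $t_3<a_j+\ell_j$.*
3. *$|S_{j,k}|<10w$, and $S_{j,k}\subseteq13W_{j,k}$.*

*Proof.* We have $u\le t_0-a_j<2u$, so the first window has length $u$. Inductively, $2w\le t_{k+1}-a_j<4w$. If $t_{k+1}$ is a multiple of $2w$, the next window has length $2w$. Otherwise it has length $w$. In that case $t_k$ is a multiple of $2w$, so $t_k-a_j<2w$ and $t_{k+1}-a_j<3w$. This proves the first part. The other parts follow from $w\ge u$ and $t_{k+3}-t_k\le7w$. □

At time $t_0$, the task issues *request* $(j,0)$. Request $(j,k)$ is *open* during $W_{j,k}$, and is accepted or rejected at time $t_{k+1}$. If it is rejected, the task issues $(j,k+1)$. If it is accepted, we execute the entire task during $[t_{k+1},t_{k+1}+|W_{j,k}|)$, and so finish by $t_{k+2}$. At any instant, we first decide the requests whose windows end, then issue all new requests, and then process the new requests.

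Each request of $j$ has *size* $q_j=\ell_j/m$. Define
$$\varphi_j(k)=f_j(t_{k+2}-a_j)/q_j,$$
so that accepting $(j,k)$ costs at most $q_j\varphi_j(k)$. The *weight* of $(j,k)$ is $\varphi_j(k+1)-\varphi_j(k)$. Its *class* is the integer $c$ for which the weight lies in $[4^c,4^{c+1})$, or $-\infty$ if the weight is zero.

The *load* of a set of requests in an interval $I$ is the total size of its members with windows inside $I$. The set is *$K$-light* if its load in every dyadic $I$ is at most $K|I|$.

**Lemma 2.** *The total size of a $K$-light set is at most $K$ times the measure of the union of its windows. If each window in a finite family has at least half its length in a set $X$, their union has measure at most $2|X|$. If both hypotheses hold, the load in a dyadic $I$ is at most $2K|X\cap I|$.*

*Proof.* Sum over the maximal windows, which are disjoint. For the last claim, use only the windows inside $I$. □

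### 3.2 Virtual Machines

Decisions are made by simulated machines of three kinds. A request is accepted if at least one machine accepts it, and is rejected otherwise. Ties are broken by a fixed order. Set $C=2^{19}$ and $\varepsilon=1/128$.

**The greedy machine.** This machine has speed one. Among the open requests that have not yet received service equal to their size from it, it serves one of highest class. It accepts the requests that it serves fully. Let $Q_c$ be the set of times at which it serves a request of class at least $c$.

**Pools.** Under (B) or (C), let $v=\lceil\log_4 2V\rceil$, and let $L=2^h$ be the least power of two with $L\ge v+12$. Thus $h=O(\log\log V)$. There is a pool for each integer $c$. Its *height* is the largest $r\le h$ such that $2^r$ divides $c$.

A new request of finite class $b$ is offered to the distinct pools among
$$2^h\lfloor b/2^h\rfloor,\quad 2^{h-1}\lfloor b/2^{h-1}\rfloor,\quad\dots,\quad b$$
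in this order, until one admits it. A pool *admits* a request if the set of all requests it has ever admitted remains $C$-light. Otherwise it *refuses* the request. A request offered to a pool $c$ of height $r$ has class in $[c,c+2^r)$. If $r<h$, it has just been refused by pool $c-2^r$.

Let $R_c$ be the union of the windows of requests refused by some pool numbered $c$ or higher. When the window of an admitted request ends, its pool $c$ *cancels* it if more than half of the window lies in

- $R_{c+2^r}$, when the pool has height $r<h$;
- $Q_{c+2L}$, when the pool has height $h$.

Otherwise the pool accepts it.

Under (A), we replace the pools by a simpler rule modeled on [7, Lemma 6]. For each dyadic $W$, sort the requests whose window is exactly $W$ by non-increasing weight. Accept the longest prefix of total size at most $C|W|$.

**Horizon machines.** There is a machine $M_c$ for each integer $c$. Let $K_c(t)$ be the union of all windows $W_{j,k}$ such that task $j$ has, by time $t$, issued a request $(j,k')$ with $\varphi_j(k')\ge\varphi_j(k)+4^c$. These are the times at which waiting is now known to have cost $4^c$ per unit of size.

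A request with window $[t,t+w)$ is *$c$-eligible* if
$$|K_c(t)\cap[t-x,t)|\ge\varepsilon x\qquad\text{for some }x\ge w.$$
Let $Y_c$ be the union of the windows of $c$-eligible requests. Note that $Y_{c+1}\subseteq Y_c$.

Given $c$ and a request $(j,k)$, let $k^+$ be the least index with $\varphi_j(k^+)\ge\varphi_j(k)+4^c$. The *horizon* of the request is $|W_{j,k^+-1}|$, or $\infty$ if there is no such index. A horizon is at least as long as the request's own window.

Machine $M_c$ has speed $C$. Among the open $c$-eligible requests that it has not served fully, it serves one of smallest horizon. When the window $W$ of a request ends, $M_c$ *selects* the request in two cases:

- The request was served fully.
- The request received positive but incomplete service, and the partly served selected requests, including this one, have load at most $C|W|$ in $W$.

Windows that end simultaneously are handled shortest first. Machine $M_c$ cancels a selected request if more than half of its window lies in $Y_{c+10}$, and accepts it otherwise.

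The intersection of $Q_c$, $R_c$ or $Y_c$ with a window is known when that window ends. Hence all decisions are online.

### 3.3 Speedup

**Lemma 3.** *Every task is eventually accepted. The accepted tasks can be executed as prescribed with the speedup stated in Theorem 1.*

*Proof.* By Lemma 1, a task's age grows by a factor of at least $4/3$ in each window. For a fixed input, the requests issued by time $T$ therefore have total size $O(\log T)$. A task that is never accepted has windows of length $\Omega(T)$ ending at arbitrarily large times $T$. The greedy machine would be busy throughout each of them, which is impossible. In particular, there are finitely many requests.

We next bound the load of the accepted requests in a dyadic interval $I$. The greedy machine contributes at most $|I|$.

A request accepted by a pool $c$ of height $r<h$ has its window inside $R_{c-2^r}$. At least half of that window therefore lies in $R_{c-2^r}\setminus R_{c+2^r}$. For fixed $r$ these sets are disjoint, since the pools of height $r$ are spaced $2^{r+1}$ apart. By Lemma 2, all pools of height $r$ together contribute at most $2C|I|$.

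Consider a request accepted by a pool $c$ of height $h$, but not by the greedy machine. Its window lies inside $Q_c$, so at least half of it lies in $Q_c\setminus Q_{c+2L}$. Each time belongs to at most two of these sets. Such requests contribute at most $4C|I|$.

Under (A), the sorting rule contributes at most $C|I|$ for each of the $\lceil\log_2(n/m)\rceil$ window lengths exceeding $m|I|/n$. It accepts at most $n$ requests with shorter windows, each of size less than $18|I|/n$.

The requests fully served by $M_c$ form a $C$-light set. So do the partly served requests that it selects: for each maximal window of such requests inside $I$, the last selection test passed for that window bounds their load in it. Thus the selected set is $2C$-light. A request accepted by $M_c$ has at least half its window in $Y_c\setminus Y_{c+10}$, and each time belongs to at most ten of these sets. All horizon machines together contribute at most $40C|I|$.

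The accepted set is therefore $K$-light, with $K=O(\log(n/m))$ under (A) and $K=O(h)$ otherwise.

Use speedup $s=2K+18$. Among the unfinished accepted tasks whose execution intervals contain the current time, run up to $m$ with the shortest such intervals. Consider a task whose execution interval is $I$, which is dyadic. It waits only while all processors run tasks whose execution intervals lie inside $I$. The accepted windows of those tasks lie in $I$ or in the preceding dyadic interval of length $|I|$, so their workload is at most $2Km|I|$. The task thus waits at most $2K|I|/s$, and needs less than $18|I|/s$ to run. It finishes within $I$. □

## 4 Proof of Theorem 1

Fix any offline schedule, with completion times $C_j^*$ and cost $OPT$. Let $(j,n_j)$ be the accepted request of task $j$. Let $k_j^*$ be the largest $k$ with $t_{k+2}\le C_j^*$. By Lemma 1, $k_j^*\ge1$. The offline schedule runs $j$ within $S_{j,k_j^*}$ and pays at least $q_j\varphi_j(k_j^*)$. Writing $\Delta_j=\varphi_j(k_j^*)-\varphi_j(n_j)$, we have
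$$OPT-ALG\ge\sum_j q_j\Delta_j .\tag{1}$$

The *regret* of an issued request $(j,k)$ is $\varphi_j(n_j)-\varphi_j(k)$. For each integer $c$, define the following sets of times.

- $Z_c$ is the union of the windows of requests with regret at least $4^c$.
- $U_c$ is the union of the windows of rejected requests of class at least $c$.
- $E_c$ is the union of the windows of $c$-eligible requests with regret at least $2\cdot4^c$.
- $F_c$ is the union of the dyadic intervals whose load bound caused a refusal by pool $c$. Under (A), set $F_c=U_c$.
- $X_c=35(Z_c\cup F_c)$.

For a family such as $Z=(Z_c)$, write $\|Z\|=\sum_{c\in\mathbb Z}4^c|Z_c|$.

Call task $j$ *$c$-secure* if $\Delta_j\ge4^c$ or $S_{j,k_j^*}\subseteq X_c$. Let $A_c$ be the sum of $q_j$ over the $c$-secure tasks, and let $\Gamma=\sum_c4^cA_c$. All these series converge, since the measures and sizes involved are bounded and vanish for large $c$.

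We first show that $\Gamma$ is a gain over the offline schedule, and that $\|Z\|+\|F\|$ bounds the loss.

**Lemma 4.** $OPT-ALG\ge\frac34\Gamma-175\,(\|Z\|+\|F\|)$.

*Proof.* Give time $t$ the price $\Pi(t)=5\sum_{c:\,t\in X_c}4^c$. Let $\pi_j$ be the infimum of $\Pi$ on $S_{j,k_j^*}$. The offline schedule runs $j$ for time $mq_j$ in this span, and runs at most $m$ tasks at once. Therefore
$$\sum_jq_j\pi_j\le\int\Pi\le175\,(\|Z\|+\|F\|).$$

We claim that $\Delta_j+\pi_j\ge0$, and that $\Delta_j+\pi_j\ge4^c$ whenever $j$ is $c$-secure. This is immediate if $\Delta_j\ge0$.

Otherwise $k_j^*<n_j$, and request $(j,k_j^*)$ has regret $-\Delta_j\in[4^b,4^{b+1})$ for some $b$. Its window lies in $Z_b$, so its span lies in $X_b$, and $\pi_j\ge5\cdot4^b>-\Delta_j$. If $j$ is also $c$-secure, its span lies in $X_c$. Then $\pi_j\ge5\max\{4^b,4^c\}\ge-\Delta_j+4^c$, which proves the claim.

A sum of distinct powers of four is at most $4/3$ times its largest term. Hence $\sum_jq_j(\Delta_j+\pi_j)\ge\frac34\Gamma$, and (1) completes the proof. □

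### 4.1 Single Rejections

**Lemma 5.** *$\|U\|\le24\Gamma/C$ and $\|F\|\le12\Gamma/C$.*

*Proof.* Suppose that an accepted request $(j,n_j)$ has class at least $c$ and window inside $F_c$. Then $j$ is $c$-secure. Indeed, if $k_j^*>n_j$ then $\Delta_j\ge4^c$, and otherwise $S_{j,k_j^*}\subseteq S_{j,n_j}\subseteq13F_c$.

Under (A), consider a window $W$ of a rejected request of class at least $c$. The sorting rule accepts requests with this window, of class at least $c$ and total size at least $(C-18)|W|$. Thus $A_c\ge(C-18)|U_c|$, and both bounds follow.

Now assume (B) or (C). Let $B_c$ be the union of the windows of requests of class at least $c$ that are cancelled by pools of height $h$.

If a dyadic $I$ causes pool $c$ to refuse a request, then $I$ contains that request's window. The admitted load in $I$ therefore exceeds $(C-18)|I|$. Summing over the maximal such $I$, pool $c$ admits total size at least $(C-18)|F_c|$ with windows inside $F_c$. By Lemma 2, it cancels total size at most $2C|R_{c+1}|+C|B_c|$. Hence
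$$A_c\ge(C-18)|F_c|-2C|R_{c+1}|-C|B_c|.$$
Since $R_c\subseteq\bigcup_{b\ge c}F_b$, we have $\|R\|\le\frac43\|F\|$. Multiplying by $4^c$ and summing gives $\Gamma\ge(C/3-18)\|F\|-C\|B\|$, so
$$\|F\|\le4\Gamma/C+4\|B\|.\tag{2}$$

A rejected request of class $b\ge c$ was either refused by pool $b$ or cancelled by the pool that admitted it. Its window therefore lies in $B_c$ or has more than half its length in $R_c$. Thus $|U_c|\le2|R_c|+|B_c|$, and (2) yields
$$\|U\|\le11\Gamma/C+12\|B\|.\tag{3}$$

We claim that
$$\|B\|\le(\|U\|+\Gamma)/C.\tag{4}$$

Under (B), any two finite classes differ by at most $v<L$. If a pool $c$ of height $h$ admits a request, then $Q_{c+2L}$ is empty. So $\|B\|=0$.

Under (C), consider the increasing affine map from one window of a task onto the next. It has slope at most two, and it multiplies the age at each point by a factor between one and two. The weight of $(j,k)$ is therefore at most $2V\le4^v$ times the weight of $(j,k-1)$.

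Suppose the greedy machine serves a request $(j,k)$ of class at least $c$. There are three cases.

- If $k\ge1$, then $(j,k-1)$ was rejected and has class at least $c-v$. So $W_{j,k}\subseteq5W_{j,k-1}\subseteq5U_{c-v}$.
- If $k=0$ and the request is rejected, its window lies in $U_c\subseteq U_{c-v}$.
- If $k=0$ and the request is accepted, then $j$ is $c$-secure because $k_j^*\ge1$. The machine spends at most $q_j$ time on this request.

It follows that $|Q_c|\le5|U_{c-v}|+A_c$. Each window defining $B_c$ has more than half its length in $Q_{c+L}$. Therefore
$$\|B\|\le2\cdot4^{-L}\|Q\|\le2\cdot4^{-L}\big(5\cdot4^v\|U\|+\Gamma\big)\le10\cdot4^{-12}(\|U\|+\Gamma),$$
which proves (4).

Substituting (4) into (3) gives $\|U\|\le24\Gamma/C$. Then $\|B\|\le2\Gamma/C$, and (2) gives the bound on $\|F\|$. □

### 4.2 Accumulated Rejections

The next lemma says that if an eligible request goes on to suffer regret, then its horizon machine has been making tasks secure.

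**Lemma 6.** $\|E\|\le4\Gamma/C+\|Z\|/112$.

*Proof.* Fix $c$. Call a request *starved* if it is $c$-eligible, has regret at least $2\cdot4^c$, and is not selected by $M_c$. Let $E'$ be the union of the starved windows. A request with positive regret is rejected, so if $M_c$ selects it, $M_c$ also cancels it. By Lemma 2,
$$|E_c|\le|E'|+2|Y_{c+10}|.\tag{5}$$

Call a request $(j,k)$ *good* if its horizon is finite and $S_{j,k^+-1}\subseteq X_c$. If a good request is accepted, its task is $c$-secure. Indeed, either $k_j^*\ge k^+$ and $\Delta_j\ge4^c$, or else $S_{j,k_j^*}\subseteq S_{j,k^+-1}$.

Let $(j,k)$ be starved, with horizon $H$. Then $k^+\le n_j$, and request $(j,k^+-1)$ has regret greater than $4^c$. Its window $W^+$ has length $H$ and lies in $Z_c$, and $W_{j,k}\subseteq13W^+$. We obtain the following fact.

> $(*)$ Every request with horizon at most $H$ whose window comes within distance $H$ of $W_{j,k}$ is good.

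To see this, note that the span in the definition of goodness contains the request's window and has length less than $10H$. It therefore lies in $35W^+\subseteq X_c$.

At each time $t\in E'$, some starved request, of horizon $H$ say, is open and not fully served. So $M_c$ is serving a request $x$ with horizon at most $H$. By $(*)$, $x$ is good.

Suppose that $x$ is not selected, and let $W$ be its window. Then $x$ is partly served and fails the selection test. So the partly served selected requests have load more than $(C-18)|W|$ in $W$. Each of them was served while $x$ was open and unfinished, and hence has horizon at most $H$. Since $t\in W$ and $|W|\le H$, all of them are good by $(*)$.

Let $P$ be the union of the windows of all such unselected requests $x$, and let $G$ be the total size of the good selected requests. Summing over the maximal windows gives $G\ge(C-18)|P|$. During $E'\setminus P$, machine $M_c$ serves only good selected requests, so $G\ge C|E'\setminus P|$. Together these imply $G\ge C|E'|/4$.

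The selected set is $2C$-light, so $M_c$ cancels total size at most $4C|Y_{c+10}|$. Therefore $A_c\ge C|E'|/4-4C|Y_{c+10}|$, and (5) gives
$$|E_c|\le4A_c/C+18|Y_{c+10}|.\tag{6}$$

It remains to bound $|Y_c|$. We have $K_c(t)\subseteq Z_c$. Each $c$-eligible window thus lies in an interval $[t-x,t+w)$ of which $Z_c$ occupies at least an $\varepsilon/2$ fraction. A finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence $|Y_c|\le(4/\varepsilon)|Z_c|=512|Z_c|$.

Multiply (6) by $4^c$ and sum. The lemma follows because $18\cdot512\cdot4^{-10}<1/112$. □

We now show that large regret comes from a single large rejection or passes through an eligible request, except on a sparse set of times.

**Lemma 7.** *For every $c$, $\;|Z_{c+1}|\le7|U_c|+7|E_c|+7\varepsilon|Z_c|$.*

*Proof.* Let $\tau\in Z_{c+1}$, and choose a request $(j,k)$ with $\tau\in W_{j,k}$ and regret at least $4^{c+1}$. By Lemma 1, $\tau\in7W_{j,i}$ for every $i\ge k$. If some $(j,i)$ with $k\le i<n_j$ has class at least $c$, then $\tau\in7U_c$.

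Otherwise all these requests have weight below $4^c$. Let $k^+$ be the first index with $\varphi_j(k^+)\ge\varphi_j(k)+4^c$. Then $\varphi_j(k^+)<\varphi_j(k)+2\cdot4^c$, so $(j,k^+)$ is issued and has regret greater than $2\cdot4^c$. If it is $c$-eligible, then $\tau\in7E_c$.

Let $N=Z_{c+1}\setminus(7U_c\cup7E_c)$. For $\tau\in N$, the request $(j,k^+)$ is not $c$-eligible. Write its window as $[t,t+w)$ and put $J_\tau=[t-3w,t)$. Then
$$\tau\in J_\tau\cap K_c(t)\qquad\text{and}\qquad J_\tau\subseteq7Z_c .$$

There are finitely many distinct intervals $J_\tau$. Let $[t-x,t)$ be a maximal interval of their union. Its right end $t$ is the start of a request that is not $c$-eligible and whose window has length at most $x$. Since $K_c(\cdot)$ only grows with time, every point of $N$ in $[t-x,t)$ belongs to $K_c(t)$. By the definition of eligibility, these points have measure less than $\varepsilon x$. Summing over the maximal intervals gives $|N|\le7\varepsilon|Z_c|$. □

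*Proof of Theorem 1.* Lemma 3 gives the speedup. Multiply Lemma 7 by $4^{c+1}$, sum over $c$, and apply Lemmas 5 and 6:
$$\|Z\|\le28\|U\|+28\|E\|+\tfrac14\|Z\|\le784\,\Gamma/C+\tfrac12\|Z\|.$$
Hence $\|Z\|\le1568\,\Gamma/C$, and $\|Z\|+\|F\|\le1580\,\Gamma/C$. By Lemma 4,
$$OPT-ALG\ge\Big(\frac34-\frac{175\cdot1580}{2^{19}}\Big)\Gamma\ge0.\qquad\square$$

## 5 Scheduling Unrelated Tasks to Minimize Energy

We return to the energy model of [7, Section 5.1].

**Problem 2 (Variable Workload Task Scheduling).** *One processor has finitely many settings, each with a given power. Task $i$ arrives online at time $a_i$, with a deadline $d_i$ and a positive running time for each setting. It may be preempted and divided among settings. The input is feasible offline. The goal is to meet all deadlines using the least energy.*

Here speedup $s$ means that an execution of duration $x$ takes time $x/s$ and uses the same energy.

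Let $x_i^0$ be the shortest running time of task $i$. For $x\in[x_i^0,d_i-a_i]$, let $e_i(x)$ be the least energy with which the task can be completed in processor time at most $x$. This function is convex, non-increasing and piecewise linear. Let $V\ge4$ be a known bound on the ratio of any two nonzero slopes, taken over all tasks.

We use the following classical fact [10]. One processor of speed $s$ can meet all deadlines if and only if, for every interval $I$, the tasks whose entire allowed periods lie in $I$ have workload at most $s|I|$. In that case, earliest-deadline-first meets them.

**Theorem 3.** *Problem 2 has a deterministic online algorithm with speedup $O(\log\log V)$ that uses at most the optimum energy. Speedup $\Omega(\log\log V)$ is necessary for any constant competitive ratio, even with randomization.*

*Proof.* Cut $[x_i^0,d_i-a_i]$ at the breakpoints of $e_i$ and at the points $2^rx_i^0$ for $r\ge1$. For each piece of length $y$ on which $e_i$ decreases by $z>0$, create an auxiliary task with arrival $a_i$ and workload $y/4$. It costs $z$ if it is completed after the midpoint of $[a_i,d_i)$, and nothing otherwise. These tasks satisfy (B). Simulate the algorithm of Theorem 1 on them, with speedup $s=O(\log\log V)$.

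Suppose the optimum gives task $i$ processor time $x_i^*$. The pieces that start before $x_i^*$ have total length at most $2x_i^*$, and total saving at least $e_i(x_i^0)-e_i(x_i^*)$. If the first halves of several tasks' periods lie in $I$, their entire periods lie in an interval of length $2|I|$. The auxiliary tasks for these pieces then have workload at most $|I|$. So they can all be finished on time at speed one. By Theorem 1, the pieces that the simulation finishes on time have total saving at least $\sum_i\big(e_i(x_i^0)-e_i(x_i^*)\big)$.

At the midpoint for task $i$, let $y_i$ be the total length of its finished pieces. By convexity, $e_i(x_i^0)-e_i(x_i^0+y_i)$ is at least their total saving. Execute the task in the second half of its period, using the settings that attain $e_i(x_i^0+y_i)$. The total energy is then at most the optimum.

Consider the tasks whose second halves lie in an interval $I$. Their periods lie in an interval of length $2|I|$. Offline feasibility gives $\sum x_i^0\le2|I|$, and the simulation gives $\sum y_i\le8s|I|$. Earliest-deadline-first with speedup $8s+2$ therefore meets every deadline.

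For the lower bound, take the arrivals of Theorem 2 with $m=1$, and give a task with label $d$ the deadline $d$. The slow setting has power zero and running time $1/2$. The fast setting has power $P=4T^2\alpha^T$ and running time $\alpha^d/P$. All fast executions together take time at most $1/4$, so the input is feasible. The nonzero slopes differ by a factor of at most $2\alpha^T$.

The fractions of tasks that the algorithm runs slowly sum to at most $2sT$, so the fractions it runs fast sum to at least $T$. For some $d$, it therefore spends expected energy at least $\alpha^d$ on the tasks with deadline $d$. Delete the tasks arriving at or after $d$. The optimum can run the remaining tasks with label at least $d$ slowly, as in Theorem 2, and run each other task fast in the second half of its arrival slot. It spends at most $T^2\alpha^{d-1}=\alpha^d/(4R)$. □
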